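# Asynchronous Stochastic Convex Optimization over Random Networks: Infinite Flow Suffices

Claude

*Autonomous unpublished manuscript*

***Abstract*— A group of $m$ agents minimizes a sum of convex functions from noisy subgradients. The agents communicate through random stochastic matrices that are doubly stochastic only in conditional expectation. We show that infinite flow, the condition that governs consensus in such networks, also suffices for optimization. No independence, spectral gap or bound on the time between communications is needed. For strongly convex functions, a simple primal-dual method converges almost surely when the agents use unrelated Robbins–Monro stepsizes. Its limit is optimal if the matrices are doubly stochastic. Otherwise, when boundedly many agents receive at a time, its error bound depends neither on the network nor on $m$. For smooth problems and doubly stochastic matrices, constant stepsizes give a linear rate per unit of flow, however long a unit takes. A second method solves general convex problems exactly, with any prescribed confidence, and almost surely in the doubly stochastic case.**

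***Index Terms*— convex optimization, random networks, infinite flow, asynchronous algorithms, uncoordinated stepsizes.**

## I. Introduction

Consensus and distributed optimization use the same averaging step, but they are understood under very different assumptions. For a wide class of random networks, consensus is characterized by *infinite flow*: the total weight crossing each cut is infinite [2]–[4]. Nothing is asked about when the weight crosses. Subgradient methods, by contrast, are analyzed under a quantitative condition, such as a spectral gap or connectivity within every window of fixed length.

The difference is not an artifact of the analysis. Let $f_1=f_2=x^2$ and $f_3=(x-3)^2$, so that the sum is minimized at $1$. Let agents 1 and 2 gossip with each other for long stretches, separated by single contacts with agent 3. The flow is infinite and averaging reaches consensus. Under the usual consensus-subgradient method, with small constant or Robbins–Monro stepsizes, agents 1 and 2 return arbitrarily close to $0$ in every sufficiently long stretch.

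Our starting point is the work of Touri, Nedić and Ram [1]. They allowed stochastic errors, uncoordinated stepsizes, and i.i.d. weights that are doubly stochastic only in expectation. Their bounds grow at least as $m$ for strongly convex functions and as $m^{3/2}$ for convex ones. The bounds contain an inverse spectral gap, and a stepsize mismatch term that persists when all stepsizes are scaled down. We keep their error model and assume only infinite flow. The network may even react to the past iterates.

Later work obtained exact convergence for i.i.d. broadcast [5] and for dependent random networks that are uniformly connected in expectation [6]. Gradient tracking gives linear rates on time-varying graphs [7], with uncoordinated stepsizes [8], and with bounded delays [9]. Arbitrary row-stochastic weights are handled in [10], using agent indices and $m$ extra coordinates. All of these results assume a fixed network law or a bounded connectivity window.

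Without such a window, the closest results concern dual methods. Pairwise equalizing [11] treats strictly convex scalar functions. The Fenchel dual gradient method [12] treats strongly convex functions on undirected networks. Both solve local subproblems exactly, and the rates in [12] require a bounded window. Dual convergence with infinitely many updates on a fixed graph is studied in [13]. The totally asynchronous methods of [14] converge to an approximate solution.

We prove three results, which to our knowledge are new.

1. With noisy subgradients, one-way communication and unrelated stepsizes, the iterates converge to a common point (Theorem 1). Its error bound contains no spectral gap and no mismatch term (Theorem 2).
2. For smooth strongly convex problems and doubly stochastic weights, the contraction per unit of flow is independent of the time the unit takes. For a fixed condition number it is polynomial in $m$ (Theorem 3).
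3. Anonymous agents that see only weighted averages of $2n+4$ numbers can solve any convex problem on a compact subset of $\mathbb R^n$ exactly, with arbitrarily high probability (Theorem 4).

The network assumption is minimal in the following sense. If positive weights are bounded away from zero, a cut with finite flow is eventually silent, and no method started afterwards can solve all problems.

Several ingredients are borrowed. The first method is a discrete, projected form of the dynamics in [15]. We analyze it as an ascent on a split dual problem, as in [16], [17]. Bounding the drift of the average by the dissipated disagreement is the idea of [18]. The second method adapts credit recovery [19] and counting by a leader [20]. The new steps are the local stability argument for noisy one-way updates, the displacement estimate behind Theorem 3, and credit recovery without exact conservation.

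Section II gives the model and the first method. Section III collects basic relations. Section IV proves agreement, and Section V gives the error estimates. Section VI presents the exact method, and Section VII concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\Pi_X$ for projection on $X$. A matrix is stochastic if it is nonnegative with unit row sums. The flow of $W$ across a set $S$ of agents is $W(S)=\sum_{i\in S,\,j\notin S}([W]_{ij}+[W]_{ji})$. A function is $\mu$-strongly convex if it stays convex after subtracting $\frac\mu2\|x\|^2$.

## II. Problem, Algorithm and Assumptions

The agents form the set $V=\{1,\dots,m\}$, with $m\ge2$. They wish to solve

$$\text{minimize } f(x)=\sum_{i=1}^m f_i(x)\quad\text{subject to } x\in X\subseteq\mathbb R^n. \tag{1}$$

Agent $i$ can evaluate a subgradient $\nabla f_i$ with an error $\epsilon_{i,k}$. Communication at time $k$ is described by a stochastic matrix $W_k$. The optimal value is $f^*$.

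### A. Asynchronous Primal-Dual Algorithm

Let $f_i$ be $2\mu_i$-strongly convex over $X$, with $\mu_i>0$, and fix $0<\beta\le\frac14\min_i\mu_i$. Starting from $x_{i,0}\in X$, $p_{i,0}=0$ and $y_{i,0}=-\mu_ix_{i,0}$, agent $i$ computes

$$\begin{aligned}
v_{i,k}&=\textstyle\sum_j[W_k]_{ij}\,x_{j,k-1},\\
p_{i,k}&=p_{i,k-1}+\beta\,(v_{i,k}-x_{i,k-1}),\\
y_{i,k}&=(1-\alpha_{i,k})\,y_{i,k-1}+\alpha_{i,k}\big(\nabla f_i(x_{i,k-1})+\epsilon_{i,k}-\mu_ix_{i,k-1}\big),\\
x_{i,k}&=\Pi_X\big[(p_{i,k}-y_{i,k})/\mu_i\big].
\end{aligned}\tag{2}$$

The stepsize $\alpha_{i,k}\in[0,1]$ is zero when the agent evaluates no subgradient. An agent that neither receives nor computes does nothing. The only shared parameter is $\beta$, and it does not depend on the network.

For $X=\mathbb R^n$ the update reads

$$x_{i,k}=x_{i,k-1}+\tfrac{\beta}{\mu_i}(v_{i,k}-x_{i,k-1})-\tfrac{\alpha_{i,k}}{\mu_i}\big(\nabla f_i(x_{i,k-1})+\epsilon_{i,k}-p_{i,k-1}\big).$$

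The correction $p_i$ keeps the pull of the other agents in force while they are absent.

### B. Assumptions

Let $\mathscr F_k$ be the history through time $k$. Let $\mathscr G_k$ be generated by $\mathscr F_{k-1}$, $W_k$ and the stepsizes at time $k$.

**Assumption 1:** The set $X$ is compact and convex, with diameter $D>0$. Each $f_i$ is convex on an open set containing $X$, and its subgradients on $X$ have norm at most $C$.

**Assumption 2:** Each $W_k$ is stochastic, and $\bar W_k=\mathsf E[W_k\mid\mathscr F_{k-1}]$ is doubly stochastic. Almost surely, $\sum_kW_k(S)=\infty$ for every nonempty proper subset $S$ of $V$.

**Assumption 3:** $\mathsf E[\epsilon_{i,k}\mid\mathscr G_k]=0$ and $\mathsf E[\|\epsilon_{i,k}\|^2\mid\mathscr G_k]\le\nu^2$.

**Assumption 4:** For each $i$, $\sum_k\alpha_{i,k}=\infty$ almost surely, and $a_i=\mathsf E\sum_k\alpha_{i,k}^2<\infty$.

Every network in [1] satisfies Assumption 2. Assumption 4 does not relate the stepsizes of different agents to one another or to the network.

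We measure the departure from double stochasticity by a constant $\rho$ such that, for all $k$ and all vectors $z_1,\dots,z_m$,

$$\mathsf E\Big[\big\|\textstyle\sum_{i,j}[W_k]_{ij}(z_j-z_i)\big\|^2\,\Big|\,\mathscr F_{k-1}\Big]\le\rho\sum_{i,j}[\bar W_k]_{ij}\|z_j-z_i\|^2. \tag{3}$$

The sum on the left has conditional mean zero. We can take:

- $\rho=0$ if every $W_k$ is doubly stochastic;
- $\rho=1$ if the rows of $W_k$ are conditionally independent, since variances then add;
- $\rho=N$ if at most $N$ agents receive at a time, by the Cauchy–Schwarz inequality.

In particular, $\rho=m$ is always valid.

## III. Preliminaries

We use the Robbins–Siegmund theorem [21]. If nonnegative adapted sequences satisfy $\mathsf E[Z_k\mid\mathscr F_{k-1}]\le Z_{k-1}-A_{k-1}+B_{k-1}$, then almost surely on $\{\sum B_k<\infty\}$ the sequence $Z_k$ converges and $\sum A_k<\infty$. Applied to partial sums of flows, it shows that Assumption 2 implies $\sum_k\bar W_k(S)=\infty$ for every cut. We also use that a martingale with almost surely summable conditional variances converges.

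The first lemma replaces the spectral gap. It is deterministic.

**Lemma 1:** Let $A$ be a finite set. For $a\in A$, let $u_a(k)$ be a sequence in a compact set $X$, and let $E_{a,k}$ be functions on $X$. Let $\omega_{ab}(k)=\omega_{ba}(k)\ge0$. Suppose that there are $c,K>0$ such that:

(a) $c\|u-u_a(k)\|^2\le E_{a,k}(u)\le K\|u-u_a(k)\|$ for all $u\in X$.

(b) $\sum_k\sum_{a,b}\omega_{ab}(k)\|u_a(k-1)-u_b(k-1)\|^2<\infty$.

(c) Whenever $S\subseteq A$ and $u$ is an accumulation point of $u_a$ for each $a\in S$, there are $\delta_t\to0$ such that, for all $t'>t$,

$$\sum_{a\in S}E_{a,t'}(u)\le\sum_{a\in S}E_{a,t}(u)+K\sum_{k=t+1}^{t'}\sum_{a\in S,\,b\notin S}\omega_{ab}(k)+\delta_t .$$

Then every $u_a$ converges. The limits of $u_a$ and $u_b$ coincide if $\sum_k\omega_{ab}(k)=\infty$.

*Proof:* Choose a subsequence of times along which $u_a\to u_a^*$ for all $a$. Partition $A$ into classes with equal $u_a^*$. Let $\gamma$ be the least distance between distinct points $u_a^*$, or $\gamma=1$ if there is one class. Let $b_t$ be the tail over $k>t$ of the series in (b).

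Take $t$ in the subsequence. Suppose that $\|u_a(k)-u_a^*\|\le\gamma/4$ for all $a$ and all $t\le k<t'$. Points in different classes are then at least $\gamma/2$ apart. Hence the weight leaving any class during $(t,t']$ is at most $4b_t/\gamma^2$. For a class $S$ with point $u$, and for $a\in S$, conditions (a) and (c) give

$$c\|u_a(t')-u\|^2\le K\sum_{a'\in S}\|u_{a'}(t)-u\|+\frac{4Kb_t}{\gamma^2}+\delta_t .$$

The right side does not depend on $t'$, and it tends to zero along the subsequence. For large $t$ it is below $c\gamma^2/16$, so induction gives the estimate for every $t'>t$. Thus $u_a\to u_a^*$ along the whole sequence. The last assertion follows from (b). ∎

For any adapted points $x_{i,k}$, with $v_{i,k}$ as in (2), define

$$d_{i,k}=\sum_j[W_k]_{ij}\|x_{j,k-1}-x_{i,k-1}\|^2,\qquad d_k=\sum_id_{i,k},$$

$$T_{i,k}(u)=\sum_j[W_k]_{ij}\big(\|x_{j,k-1}-u\|^2-\|x_{i,k-1}-u\|^2\big).$$

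Expanding squares and using convexity, we obtain

$$2\langle v_{i,k}-x_{i,k-1},\,x_{i,k-1}-u\rangle=T_{i,k}(u)-d_{i,k},\qquad\|v_{i,k}-x_{i,k-1}\|^2\le d_{i,k}. \tag{4}$$

The sum $\sum_iT_{i,k}(u)$ has conditional mean zero. It vanishes if $W_k$ is doubly stochastic. The next lemma controls the sum over part of the network.

**Lemma 2:** Let Assumption 2 hold. Let the points $x_{i,k}$ lie in a set $X$ of diameter $D$, and let $\sum_k\mathsf E[d_k\mid\mathscr F_{k-1}]<\infty$ almost surely. Then almost surely, for every $S\subseteq V$ and $u\in X$, there are $\delta_t\to0$ with

$$\sum_{k=t+1}^{t'}\sum_{i\in S}T_{i,k}(u)\le D^2\sum_{k=t+1}^{t'}\bar W_k(S)+\delta_t\qquad\text{for all }t'>t.$$

*Proof:* We have $T_{i,k}(u)^2\le4D^2d_{i,k}$. Hence, for fixed $u$, the series $\sum_k(T_{i,k}(u)-\mathsf E[T_{i,k}(u)\mid\mathscr F_{k-1}])$ converges almost surely. It is affine in $u$, so it converges for all $u\in X$ simultaneously.

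Put $q_j=\|x_{j,k-1}-u\|^2\in[0,D^2]$. Since $\bar W_k$ is doubly stochastic,

$$\sum_{i\in S}\mathsf E[T_{i,k}(u)\mid\mathscr F_{k-1}]=\sum_{i\in S,\,j\notin S}[\bar W_k]_{ij}q_j-\sum_{i\notin S,\,j\in S}[\bar W_k]_{ij}q_j\le D^2\bar W_k(S).\quad∎$$

The following consequence is used in Section VI.

**Lemma 3:** Let Assumption 2 hold, and fix a time $k_0$. Let an agent $\ell$, gains $\theta_i\in(0,\frac12]$ and scalars $x_{i,k_0}$ be $\mathscr F_{k_0}$-measurable. Suppose that $x_{\ell,k}=0$ for $k\ge k_0$, and that

$$x_{i,k}=x_{i,k-1}+\theta_i(v_{i,k}-x_{i,k-1})\qquad\text{for }i\ne\ell,\ k>k_0 .$$

Then $x_{i,k}\to0$ almost surely for all $i$.

*Proof:* By scaling, we may assume that all values lie in $[-1,1]$. Let $E_{i,k}(u)=(x_{i,k}-u)^2/\theta_i$. For $i\neq\ell$, relation (4) gives

$$E_{i,k}(u)\le E_{i,k-1}(u)+T_{i,k}(u)-\tfrac12d_{i,k}.$$

This also holds for $i=\ell$ when $u=0$, since $T_{\ell,k}(0)=d_{\ell,k}$. Summing at $u=0$ and applying the Robbins–Siegmund theorem, we get $\sum_k\mathsf E[d_k\mid\mathscr F_{k-1}]<\infty$.

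Apply Lemma 1 with $\omega_{ij}(k)=[\bar W_k]_{ij}+[\bar W_k]_{ji}$. Condition (c) follows from Lemma 2, because it concerns only $u=0$ when $\ell\in S$. By infinite flow, all limits equal that of agent $\ell$. ∎

We now derive the basic relations for (2). Let $\psi$ be $\mu$-strongly convex on $X$, and let $x(y)$ minimize $\psi-\langle y,\cdot\rangle$ over $X$. Define

$$E_\psi(y;u)=\psi(u)-\psi(x(y))-\langle y,u-x(y)\rangle .$$

For $u\in X$ and any vector $z$,

$$E_\psi(y;u)\ge\tfrac\mu2\|u-x(y)\|^2,\qquad E_\psi(y+z;u)\le E_\psi(y;u)+\langle z,x(y)-u\rangle+\tfrac{1}{2\mu}\|z\|^2 . \tag{5}$$

The first relation is strong convexity. The second follows by using the first to bound $\min_X(\psi-\langle y+z,\cdot\rangle)$ from below.

Split $f_i=h_i+\phi_i$ with $h_i(x)=\frac{\mu_i}2\|x\|^2$. Both parts are $\mu_i$-strongly convex. Set

$$G_{i,k}(u)=E_{h_i}(p_{i,k}-y_{i,k};u),\qquad H_{i,k}(u)=E_{\phi_i}(y_{i,k};u),\qquad\Psi_k=\sum_i(G_{i,k}+H_{i,k}).$$

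The minimizer of $G_{i,k}$ over $X$ is $x_{i,k}$. Let $w_{i,k}$ be the minimizer of $H_{i,k}$; it is used only in the analysis. Finally, write

$$\zeta_{i,k}=y_{i,k}-y_{i,k-1}=\alpha_{i,k}(s_{i,k}+\epsilon_{i,k}),\qquad s_{i,k}=\nabla f_i(x_{i,k-1})-\mu_ix_{i,k-1}-y_{i,k-1}.$$

**Lemma 4:** For closed convex $X$ and $u\in X$,

$$G_{i,k}(u)\le G_{i,k-1}(u)+\tfrac\beta2T_{i,k}(u)-\tfrac\beta4d_{i,k}-\langle\zeta_{i,k},x_{i,k-1}-u\rangle+\tfrac1{\mu_i}\|\zeta_{i,k}\|^2, \tag{6}$$

$$H_{i,k}(u)\le H_{i,k-1}(u)+\langle\zeta_{i,k},w_{i,k-1}-u\rangle+\tfrac1{2\mu_i}\|\zeta_{i,k}\|^2, \tag{7}$$

$$\langle s_{i,k},x_{i,k-1}-w_{i,k-1}\rangle\ge\mu_i\|x_{i,k-1}-w_{i,k-1}\|^2. \tag{8}$$

*Proof:* For (6), apply (5) with $z=\beta(v_{i,k}-x_{i,k-1})-\zeta_{i,k}$. Then use (4), the bound $\|z\|^2\le2\beta^2d_{i,k}+2\|\zeta_{i,k}\|^2$, and $\beta\le\mu_i/4$. Relation (7) is (5) with $z=\zeta_{i,k}$.

For (8), drop the indices. Strong convexity and (5) give

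$$\phi(w)-\phi(x)\ge\langle s+y,w-x\rangle+\tfrac\mu2\|x-w\|^2,\qquad\phi(x)-\phi(w)\ge\langle y,x-w\rangle+\tfrac\mu2\|x-w\|^2 .$$

Adding these proves (8). ∎

## IV. Agreement of the Iterates

We first bound the disagreement accumulated over all time. Define

$$\Lambda=\sum_{i=1}^m\Big(2CD+\frac{27(C^2+\nu^2)\,a_i}{\mu_i}\Big).$$

**Proposition 1:** Under Assumptions 1–4, method (2) satisfies

$$\frac\beta4\,\mathsf E\sum_kd_k+\mathsf E\sum_{i,k}\mu_i\alpha_{i,k}\|x_{i,k-1}-w_{i,k-1}\|^2\le\Lambda. \tag{9}$$

Almost surely, $\sum_k\|\zeta_{i,k}\|^2<\infty$ and the sequences $s_{i,k}$, $y_{i,k}$ and $p_{i,k}$ are bounded.

*Proof:* Strong monotonicity of the subgradients gives $\mu_iD\le C$. Let $e_{i,0}=0$ and $e_{i,k}=(1-\alpha_{i,k})e_{i,k-1}+\alpha_{i,k}\epsilon_{i,k}$. Then $y_{i,k}-e_{i,k}$ is a convex combination of vectors $g-\mu_ix$ with $\|g\|\le C$ and $x\in X$. Hence $\|s_{i,k}\|\le3C+\|e_{i,k-1}\|$. Also,

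$$\mathsf E[\|e_{i,k}\|^2\mid\mathscr G_k]\le(1-\alpha_{i,k})\|e_{i,k-1}\|^2+\alpha_{i,k}^2\nu^2 .$$

Therefore $e_{i,k}$, $y_{i,k}$ and $s_{i,k}$ are almost surely bounded, and $\mathsf E\sum_k\alpha_{i,k}\|e_{i,k-1}\|^2\le\nu^2a_i$. It follows that

$$\mathsf E\sum_k\|\zeta_{i,k}\|^2\le(18C^2+3\nu^2)\,a_i .$$

At time zero,

$$G_{i,0}(u)+H_{i,0}(u)=f_i(u)-f_i(w_{i,0})+\tfrac{\mu_i}2\|w_{i,0}-x_{i,0}\|^2\le2CD .$$

Add (6) and (7), use (8), and sum over $i$. The terms $\sum_iT_{i,k}(u)$ and the terms linear in $\epsilon_{i,k}$ have conditional mean zero. Summing over $k$ and using $\Psi_k\ge0$ gives (9). The Robbins–Siegmund theorem also shows that $\Psi_k(u)$ is almost surely bounded for each fixed $u$.

Choose $u$ and $r>0$ so that $X$ contains the ball of radius $r$ about $u$ in its affine hull. Since $p_{i,k}$ lies in the span of $X-X$, the point $u'=u+rp_{i,k}/\|p_{i,k}\|$ is feasible whenever $p_{i,k}\ne0$. The inequality $G_{i,k}(u')\ge0$ yields

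$$G_{i,k}(u)\ge r\|p_{i,k}\|-r\|y_{i,k}\|-\max_Xh_i .$$

Thus $p_{i,k}$ is bounded. ∎

**Theorem 1:** Let Assumptions 1–4 hold. Almost surely, the iterates $x_{i,k}$ of method (2) and the points $w_{i,k}$ all converge to one random point $\hat x\in X$, and $\Psi_k(\hat x)\to0$.

*Proof:* We apply Lemma 1 along a sample path, with two nodes per agent. Node $i$ has point $x_{i,k}$ and function $G_{i,k}$. Node $i'$ has point $w_{i,k}$ and function $H_{i,k}$. The nonzero weights are

$$\omega_{ij}(k)=[\bar W_k]_{ij}+[\bar W_k]_{ji},\qquad\omega_{ii'}(k)=\alpha_{i,k}.$$

Condition (a) follows from (5), the Lipschitz continuity of $h_i$ and $\phi_i$, and the boundedness of $p_{i,k}$ and $y_{i,k}$. Condition (b) follows from (9).

For (c), sum (6) and (7) over the nodes of $S$ and over $k\in(t,t']$. Lemma 2 bounds the terms $T_{i,k}(u)$. The terms $\|\zeta_{i,k}\|^2$ are summable. The terms linear in $\epsilon_{i,k}$ form $L^2$-bounded martingales that are affine in $u$, so their tails vanish for all $u$ simultaneously.

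The terms linear in $s_{i,k}$ remain. If both $i$ and $i'$ belong to $S$, their sum is nonpositive by (8). If only one does, its term is at most $\omega_{ii'}(k)D\sup_k\|s_{i,k}\|$, and $\omega_{ii'}$ is a weight leaving $S$. This proves (c).

By Assumptions 2 and 4, the pairs of infinite total weight connect all $2m$ nodes. So all limits coincide, and (a) gives $\Psi_k(\hat x)\to0$. ∎

## V. Error Estimates

### A. Estimates for the Limit

Let $x^*$ be the solution of (1), and let $\bar\mu=\sum_i\mu_i$.

**Theorem 2:** Under Assumptions 1–4, the limit in Theorem 1 satisfies

$$\bar\mu\,\mathsf E\|\hat x-x^*\|^2\le\mathsf E[f(\hat x)]-f^*\le\frac{\beta\rho\Lambda}{\bar\mu}.$$

In particular, $\hat x=x^*$ almost surely if the matrices $W_k$ are doubly stochastic.

*Proof:* The sum $P_k=\sum_ip_{i,k}$ is a martingale. By (3) and (9), it converges to a vector $P$ with

$$\mathsf E\|P\|^2\le\beta^2\rho\,\mathsf E\sum_kd_k\le4\beta\rho\Lambda .$$

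By the definition of $\Psi_k$,

$$\Psi_k(x^*)-\Psi_k(\hat x)=f^*-f(\hat x)+\langle P_k,\hat x-x^*\rangle .$$

Theorem 1 and (5) show that the limit of the left side is at least $\bar\mu\|\hat x-x^*\|^2$. Hence

$$f(\hat x)-f^*\le\langle P,\hat x-x^*\rangle-\bar\mu\|\hat x-x^*\|^2\le\frac{\|P\|^2}{4\bar\mu}.$$

Taking expectations gives the second inequality. The first is strong convexity of $f$. ∎

For comparison with [1], suppose that $\mu_i=\mu$, $a_i\le a$, and at most $N$ agents receive at a time. Then

$$\lim_{k\to\infty}\sum_{i=1}^m\mathsf E\|x_{i,k}-x^*\|^2\le\frac{\beta N}{\mu^2}\Big(2CD+\frac{27(C^2+\nu^2)a}{\mu}\Big).$$

The error *summed* over the agents is bounded independently of $m$, the graph and the update rates. It can be made arbitrarily small through $\beta$, without knowing how well the network is connected.

For functions that are only convex, apply (2) to $f_i(x)+\mu\|x-x_0\|^2$, where $x_0\in X$ and $\mu\le C/D$. The subgradient bound becomes $3C$, and $f$ changes by at most $m\mu D^2$. With $\mu=C/(mD)$ and $a_i\le1/m$, Theorem 2 gives

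$$\mathsf E[f(\hat x)]-f^*\le CD+\rho D\,(63C+7\nu^2/C).$$

This is again independent of $m$ and of the connectivity.

### B. Rate for Constant Stepsizes

Infinite flow permits arbitrarily long silences, so no rate in terms of $k$ is possible. We count periods instead. A *period* is a time interval in which every cut receives total flow at least $1$ and every agent takes a gradient step. Its length is unrestricted.

**Theorem 3:** Let $X=\mathbb R^n$ and $\epsilon_{i,k}=0$, and let every $W_k$ be doubly stochastic. Let $f_i$ be $2\mu_i$-strongly convex with an $L_i$-Lipschitz gradient. Let $\alpha_{i,k}\in\{0,\alpha_i\}$, where $0<\alpha_i\le\mu_i/(3L_i)$. Put $L=\max_iL_i$, $\mu=\min_i\mu_i$, $Q=L/\mu$, $M=2m$ and

$$\tau=\min\Big\{\min_i\alpha_i,\ \frac{\beta}{Lm^2},\ \frac1{Q^2M^3}\Big\}.$$

If $\{1,\dots,k\}$ contains $J$ disjoint periods, then method (2) satisfies

$$\sum_{i=1}^m\|x_{i,k}-x^*\|^2\le\frac{2\Psi_0(x^*)}{\mu}\Big(1-\frac{\tau}{Q\,M^{2Q+15}}\Big)^J .$$

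*Proof:* We show that, however long a period is, the points cannot start far from $x^*$ unless $\Psi(x^*)$ decreases appreciably.

*Step 1: dissipation.* Use the $M$ nodes of Theorem 1. Node $a$ has a function $\psi_a$, equal to $h_i$ or $\phi_i$, and a point $u_a$. Its gradient $z_a=\nabla\psi_a(u_a)$ equals $p_i-y_i$ or $y_i$. In this proof, $u_a^k$ and $z_a^k$ denote the values just before step $k$. Take the weights

$$\omega_{ij}(k)=\tfrac\beta L([W_k]_{ij}+[W_k]_{ji}),\qquad\omega_{ii'}(k)=\alpha_{i,k},$$

so that $\sum_b\omega_{ab}(k)\le1$.

Here $s_{i,k}=\nabla\phi_i(x_{i,k-1})-\nabla\phi_i(w_{i,k-1})$. Co-coercivity gives $\|s_{i,k}\|^2\le L_i\langle s_{i,k},x_{i,k-1}-w_{i,k-1}\rangle$. By Lemma 4, the stepsize bound and $L\ge2\mu$,

$$\Psi_{k-1}(x^*)-\Psi_k(x^*)\ge\frac\mu2\sum_{\{a,b\}}\omega_{ab}(k)\|u_a^k-u_b^k\|^2. \tag{10}$$

Fix a period. Let $\delta$ be the sum over the period of $\sum_{\{a,b\}}\omega_{ab}(k)\|u_a^k-u_b^k\|^2$, and put $r=\sqrt{\delta/\tau}$.

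*Step 2: centers.* For a nonempty set $S$ of nodes, let $z_S^k=\sum_{a\in S}z_a^k$. Define its center $c_S^k$ and radius $R_S^k$ by

$$\sum_{a\in S}\nabla\psi_a(c_S^k)=z_S^k,\qquad R_S^k=\max_{a\in S}\|u_a^k-c_S^k\| .$$

The center is a $1/(\mu|S|)$-Lipschitz function of $z_S^k$. For each step of the period,

$$\|z_a^{k+1}-z_a^k\|\le L\sum_b\omega_{ab}(k)\|u_a^k-u_b^k\|\le L\sqrt\delta, \tag{11}$$

$$\|z_S^{k+1}-z_S^k\|\le L\sum_{a\in S,\,b\notin S}\omega_{ab}(k)\big(\|u_a^k-u_b^k\|+R_S^k\big). \tag{12}$$

To see (12), note that the gradient step of agent $i$ cancels when $i,i'\in S$. With $U=S\cap V$, double stochasticity shows that communication changes $z_S$ by

$$\beta\sum_{i\in U,\,j\notin U}[W_k]_{ij}(u_j^k-c_S^k)-\beta\sum_{i\notin U,\,j\in U}[W_k]_{ij}(u_j^k-c_S^k).$$

The triangle inequality now gives (12).

*Step 3: the radius bound.* For a subinterval $I$ of the period, let $\Gamma(I)$ be the graph of pairs with $\sum_{k\in I}\omega_{ab}(k)\ge\tau$. Let $I^\circ$ be $I$ without its endpoints. Call $(S,I)$ *admissible* if $S$ induces a connected subgraph of $\Gamma(I)$ and no edge of $\Gamma(I^\circ)$ leaves $S$. We claim that every admissible pair satisfies

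$$R_S^k\le r\,|S|^{Q+7}\qquad\text{for all }k\in I. \tag{13}$$

We use induction on $|S|$. Singletons have radius zero. Let $|S|\ge2$ and $k\in I$. Choose a minimal interval $I'\subseteq I$ that contains $k$ and for which $S$ is connected in $\Gamma(I')$. By minimality, $S$ is disconnected in $\Gamma(I'^\circ)$. Contract its components there, take a spanning tree of the result in $\Gamma(I')$, and delete one edge. This splits $S$ into sets $S_1,S_2$ that are joined by an edge of $\Gamma(I')$, with both $(S_j,I')$ admissible.

Order the sets so that $\xi=|S_2|/|S_1|\le1$, and put $R_j=r|S_j|^{Q+7}$. By induction, $S_j$ has radius at most $R_j$ throughout $I'$.

The weight leaving $S_j$ during $I'^\circ$ is at most $M^2\tau\le1$. Use (11) for the first step of $I'$, and (12) with the Cauchy–Schwarz inequality for the interior steps. Between any two times in $I'$, the center of $S_j$ then moves by at most

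$$Q\big(2\sqrt\delta+M^2\tau R_j\big)\le r+R_j/M .$$

At some time in $I'$, the two ends of the joining edge are within distance $r$. Hence $\Delta=\|c_{S_1}^k-c_{S_2}^k\|$ satisfies

$$\Delta\le(R_1+R_2)(1+1/M)+3r\le(1+6\xi)R_1,$$

where we used $r\le R_2\le\xi R_1$ and $1/M\le\xi$.

The function $\sum_{a\in S}\psi_a-\langle z_S^k,\cdot\rangle$ is minimized at $c_S^k$. Its gradient at $c_{S_1}^k$ has norm at most $L|S_2|\Delta$. So $\|c_S^k-c_{S_1}^k\|\le Q\xi\Delta$, and

$$R_S^k\le\max\{R_1,\,R_2+\Delta\}+Q\xi\Delta\le(1+7\xi)(1+Q\xi)R_1\le(1+\xi)^{Q+7}R_1 .$$

This is (13).

*Step 4: contraction.* By the choice of $\tau$, the set of all nodes is admissible for the whole period. Its center is $x^*$, because $\sum_az_a=\sum_ip_i=0$. At the start of the period, smoothness and (13) give

$$\Psi(x^*)\le\frac L2\sum_a\|u_a-x^*\|^2\le\frac{L}{2}M^{2Q+15}\,\frac\delta\tau .$$

By (10), $\Psi(x^*)$ never increases, and it decreases by at least $\mu\delta/2$ during the period. The result follows from (5). ∎

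## VI. Exact Solution of Convex Problems

Method (2) leaves an error when the functions are only convex or the weights are not doubly stochastic. To remove it, the agents must wait for one another, without knowing who is missing or how long to wait. We show that weighted averages are enough for this.

### A. Ledgers

Fix $\eta>0$. In a *ledger*, agent $i$ holds a vector $z_i$, initially $0$, and a gain $\theta_i$, initially $\frac12$. It transmits $\theta_iz_i$, and at time $k$ it performs the mixing step

$$z_i\leftarrow(1-\theta_i)z_i+\sum_j[W_k]_{ij}\theta_jz_j .$$

Between mixing steps, an agent may withdraw all of $z_i$ or deposit a vector into it. After its $l$th deposit it sets

$$\theta_i\leftarrow\min\Big\{\theta_i,\ \frac{\eta}{l^2(1+\|z_i\|^2)}\Big\}.$$

The *error* $Z_k$ of the ledger is $\sum_iz_i$, plus all withdrawals, minus all deposits.

**Lemma 5:** Under Assumption 2, $\mathsf P\{\sup_k\|Z_k\|\ge\frac14\}\le64\rho m\eta$. Moreover, almost surely the following holds: if there are finitely many deposits and some agent eventually withdraws at every time, then all $z_i\to0$.

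*Proof:* Define $d_k$ and $T_{i,k}$ using the points $\theta_iz_i$. By (4), mixing changes $\sum_i\theta_i\|z_i\|^2$ by at most $\sum_iT_{i,k}(0)-d_k/2$. Withdrawals do not increase this sum. All deposits together add at most $m\eta\sum_ll^{-2}\le2m\eta$. Hence $\mathsf E\sum_kd_k\le4m\eta$.

The error is a martingale, and (3) gives $\mathsf E\|Z_k\|^2\le4\rho m\eta$. Doob's inequality proves the first assertion.

For the second, apply Lemma 3 to the coordinates of $\theta_iz_i$, with the gains frozen at time $k_0$. Do this for each of the countably many pairs $(k_0,\ell)$. ∎

### B. A Self-Timed Method

We use a scalar *census* ledger and a *work* ledger with contents $(b_i,g_i)\in\mathbb R\times\mathbb R^n$.

Each agent draws a tag $\lambda_i$ independently and uniformly from $[0,1]$. It sets $e_i=\lambda_i$, $(t_i,x_i)=(0,x_{i,0})$ and $r_i=0$, and deposits $1$ in the census. Every agent starts as a *leader*. A leader also holds a round number $R=1$, a point $u=x_{i,0}$, and stores $\hat c,\hat b,\hat g,\hat g_{\rm old}$, all initially zero.

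At time $k$, agent $i$ does the following.

1. It replaces $(e_i,t_i,x_i)$ by the midpoint of this vector and its $W_k$-weighted average. It sets $e_i\leftarrow\max\{e_i,\lambda_i\}$ and mixes both ledgers.
2. If it is a leader and $e_i>\lambda_i$, it resigns permanently and deposits $\hat c$ and $(\hat b,\hat g)$ back into the ledgers. If it remains a leader, it sets $(t_i,x_i)=(R,u)$.
3. Let $r=r_i+1$. If $t_i\ge r-\frac1{2r}$, it sets $r_i=r$ and announces $x_i^r=x_i$ as its estimate. It then evaluates $\gamma_i^r=\nabla f_i(x_i)+\epsilon_{i,k}$ and deposits $(r,r\gamma_i^r)$ in the work ledger.
4. If it is a leader, it withdraws its census content into $\hat c$ and its work content into $(\hat b,\hat g)$. It ends round $R$ if
$$\hat b\ge\big\lceil\hat c-\tfrac12\big\rceil\,\frac{R(R+1)}2-\frac12 . \tag{14}$$
In that case it sets $u\leftarrow\Pi_X[u-(\hat g-\hat g_{\rm old})/R^2]$, then $\hat g_{\rm old}\leftarrow\hat g$ and $R\leftarrow R+1$.

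Each agent transmits $2n+4$ numbers and sees only their weighted averages.

**Theorem 4:** Let Assumptions 1–3 hold, with the tags included in $\mathscr F_0$. With probability at least $1-128\rho m\eta$, every agent announces infinitely many estimates, and all estimates converge to one optimal solution of (1).

For doubly stochastic matrices the probability is $1$, and the agents need no knowledge of the network. In general, an upper bound on $m$ suffices to choose $\eta$ for any desired confidence.

*Proof:* We work on the event that both ledger errors stay below $\frac14$ in norm. By Lemma 5, it has the stated probability.

*Step 1: election and census.* Let $\ell$ have the largest tag. It never resigns. The differences $\lambda_\ell-e_i$ are nonnegative and are dominated by a solution of the recursion in Lemma 3 with gains $\frac12$. So they tend to zero, and all other agents resign in finite time. Let $R_0$ be the largest round number held by any agent up to that time.

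Census contents are nonnegative, so the store of $\ell$ satisfies $\hat c<m+\frac14$. They also tend to zero, by Lemma 5. Hence $\lceil\hat c-\frac12\rceil$ never exceeds $m$, and it eventually equals $m$.

*Step 2: every round of $\ell$ ends.* Suppose that round $R$ does not. By Lemma 3, $t_i\to R$ for all $i$, so eventually $r_i\ge R$. Also $r_i\le\max\{R,R_0\}$, so there are finitely many deposits. By Lemma 5, the work contents tend to zero. Thus $\liminf\hat b\ge mR(R+1)/2-\frac14$, and (14) eventually holds. This is a contradiction.

*Step 3: late rounds hear from everyone.* Consider a round $r>R_0$ that starts after $\lceil\hat c-\frac12\rceil$ has reached $m$. During this round $t_i\le r$, and hence $r_i\le r$. At its end, (14) and the error bound give

$$\sum_i\Big(\frac{r(r+1)}2-\frac{r_i(r_i+1)}2\Big)+\sum_ib_i<\frac34 .$$

All terms are nonnegative. Therefore $r_i=r$ for every $i$, and $\sum_ib_i<1$. So for all large $r$, each agent announces $x_i^r$ during round $r$.

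Let $u_r$ be the leader's point in round $r$. The pair $(t_i,x_i)$ is a convex combination of $(r,u_r)$ and of pairs in $[0,r-1]\times X$. The test in step 3 of the method thus ensures

$$\|x_i^r-u_r\|\le\frac D{2r}. \tag{15}$$

Let $B_r=\max\{\|\gamma_i^l\|:i\in V,\ l\le r\}$. Mixing uses nonnegative coefficients, so $\|g_i\|\le B_rb_i$ at the end of round $r$. The gradient left in the ledger therefore has norm at most $B_r$. Comparing the ends of two consecutive rounds, we obtain for all large $r$

$$u_{r+1}=\Pi_X\Big[u_r-\frac1r\Big(\sum_i\gamma_i^r+\xi_r\Big)\Big],\qquad\|\xi_r\|\le\frac{2B_r+1}r. \tag{16}$$

*Step 4: convergence.* Let $\epsilon_i^r$ be the error in $\gamma_i^r$, and treat samples that are never taken as zero. Then $\mathsf E\|\gamma_i^r\|^2\le C^2+\nu^2$ and $\mathsf EB_r^2\le mr(C^2+\nu^2)$. Hence the series

$$\sum_r\frac{\|\gamma_i^r\|^2}{r^2},\qquad\sum_r\frac{B_r}{r^2},\qquad\sum_r\frac1r\langle\epsilon_i^r,x_i^r-x\rangle$$

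converge almost surely. The last is an $L^2$-bounded martingale that is affine in $x$, so it converges for all $x$ simultaneously.

For any optimal $x^*$, convexity and (15) give

$$\langle\gamma_i^r,u_r-x^*\rangle\ge f_i(u_r)-f_i(x^*)+\langle\epsilon_i^r,x_i^r-x^*\rangle-\frac{(C+\|\gamma_i^r\|)D}{2r}.$$

By (16) and the nonexpansiveness of the projection,

$$\|u_{r+1}-x^*\|^2\le\|u_r-x^*\|^2-\frac2r\big(f(u_r)-f^*\big)+\kappa_r,$$

where $\sum_r\kappa_r$ converges. So $\|u_r-x^*\|$ converges for every optimal $x^*$, and $\sum_r(f(u_r)-f^*)/r<\infty$. Some subsequence of $u_r$ therefore tends to an optimal point. Taking that point as $x^*$ shows that the whole sequence does. By (15), so do all the estimates. ∎

## VII. Conclusion

For networks that are doubly stochastic in conditional expectation, infinite flow suffices for stochastic convex optimization. A simple primal-dual method removes the spectral gap and the stepsize mismatch from the error bounds of [1]. With boundedly many simultaneous receivers, it also removes the growth in $m$. A self-timed method attains the exact solution.

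Some limitations remain. Theorems 1, 2 and 4 are asymptotic, and none of the results allows delayed messages. The exponent in Theorem 3 grows with the condition number, and we do not know whether it must. For weights that are not doubly stochastic, Theorem 4 has a small failure probability and needs a bound on $m$ to control it. We leave open whether a comparably simple method avoids both.

## References

[1] B. Touri, A. Nedić, and S. Sundhar Ram, *Asynchronous stochastic convex optimization over random networks: Error bounds*, Information Theory and Applications Workshop, 2010.

[2] B. Touri and A. Nedić, *On ergodicity, infinite flow and consensus in random models*, IEEE Transactions on Automatic Control **56** (2011).

[3] B. Touri and A. Nedić, *Product of random stochastic matrices*, IEEE Transactions on Automatic Control **59** (2014).

[4] B. Touri and C. Langbort, *On endogenous random consensus and averaging dynamics*, arXiv:1401.3217, 2014.

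[5] A. Nedić, *Asynchronous broadcast-based convex optimization over a network*, IEEE Transactions on Automatic Control **56** (2011).

[6] A. Aghajan and B. Touri, *Distributed optimization over dependent random networks*, IEEE Transactions on Automatic Control **68** (2023).

[7] A. Nedić, A. Olshevsky, and W. Shi, *Achieving geometric convergence for distributed optimization over time-varying graphs*, SIAM Journal on Optimization **27** (2017).

[8] A. Nedić, A. Olshevsky, W. Shi, and C. A. Uribe, *Geometrically convergent distributed optimization with uncoordinated step-sizes*, arXiv:1609.05877, 2016.

[9] Y. Tian, Y. Sun, and G. Scutari, *Achieving linear convergence in distributed asynchronous multi-agent optimization*, arXiv:1803.10359, 2018.

[10] L. Liang, Y. Song, and K. Yuan, *Decentralized optimization over time-varying row-stochastic digraphs*, arXiv:2512.24483.

[11] J. Lu, C. Y. Tang, P. R. Regier, and T. D. Bow, *Gossip algorithms for convex consensus optimization over networks*, IEEE Transactions on Automatic Control **56** (2011).

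[12] X. Wu and J. Lu, *Fenchel dual gradient methods for distributed convex optimization over time-varying networks*, IEEE Transactions on Automatic Control **64** (2019).

[13] Y. Lin, I. Shames, and D. Nešić, *Asynchronous distributed optimization via dual decomposition and block coordinate subgradient methods*, arXiv:2102.07953, 2021.

[14] X. Wu, C. Liu, S. Magnússon, and M. Johansson, *Asynchronous distributed optimization with delay-free parameters*, arXiv:2312.06508, 2023.

[15] S. S. Kia, J. Cortés, and S. Martínez, *Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication*, Automatica **55** (2015).

[16] C. H. J. Pang, *Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting*, SIAM Journal on Optimization **29** (2019).

[17] H. Hendrikx, F. Bach, and L. Massoulié, *Dual-free stochastic decentralized optimization with variance reduction*, Advances in Neural Information Processing Systems, 2020.

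[18] P. Frasca and J. M. Hendrickx, *On the mean square error of randomized averaging algorithms*, Automatica **49** (2013).

[19] F. Mattern, *Global quiescence detection based on credit distribution and recovery*, Information Processing Letters **30** (1989).

[20] G. A. Di Luna, R. Baldoni, S. Bonomi, and I. Chatzigiannakis, *Conscious and unconscious counting on anonymous dynamic networks*, International Conference on Distributed Computing and Networking, 2014.

[21] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, Optimizing Methods in Statistics, Academic Press, 1971, pp. 233–257.
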